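# Approximate Convex Hull Model for Single-Unit Commitment of a Pumped Storage Unit with an Order-Optimal Number of Reservoir Balance Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pumped storage unit can be convexified by modeling each turbining or pumping run separately and coupling consecutive runs through linear balance equations. Qu et al. proposed balancing the mean reservoir level as an exact convex hull. We show that this model is not exact and determine how many equations are needed. We require every point of a model to be an average of schedules that meet all unit constraints and, except for a fraction δ, violate the reservoir limits by at most ε times the capacity. Over T periods, it suffices to balance the first O(ε⁻¹ log(T/δ)) moments of the level at each switch. For ε ≤ 1/5, δ ≤ 1/2 and large T ≥ ε⁻⁵, the worst case requires Ω(ε⁻¹ log T) equations at some switch, whichever functions of the level are balanced. If only the mean is balanced, spillage is allowed and δ ≤ 1/2 is fixed, the worst-case violation is Θ(T^{1/3}) times the capacity. For a fixed number of operating points and fixed minimum run times, the moment model yields a linear program with O(Tε⁻² log(T/δ)) variables.**

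***Index Terms*—Single-unit commitment, convex hull, pumped storage, moment relaxation, lower bounds**

## I. Introduction

Single-unit commitment (1UC) is the subproblem of Lagrangian decomposition and of convex hull pricing [2]. For a thermal unit, consecutive runs share no continuous state. This leads to polynomial dynamic programs [3] and exact convex hull formulations [4].

A pumped storage unit (PSU) carries its reservoir level from each run to the next. Convex hulls and strong inequalities are known for storage models without ramping or minimum run times [5]–[7]. For the full PSU-1UC problem, Qu et al. [1] joined the polytopes of individual runs by requiring that the weighted reservoir volume entering a switch equal the volume leaving it. They stated that the resulting linear program (LP) is the convex hull.

Yang, Pan and Hesamzadeh [8] noted that the arc costs in [1] are not conditioned on the reservoir states at the ends of a run. They gave an exact LP of possibly exponential size and a grid restriction whose error is linear in the mesh. The coupling in [1] is also a case of the perspective relaxation for graphs of convex sets, which can be loose on general graphs [9].

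These works do not determine how much information must cross a switch. If the dispatch may not be altered, grid errors accumulate, and classical rounding [10] uses about T/ε states to keep the level error below ε. This paper makes three contributions.

i) *A corrected model.* Balancing O(ε⁻¹ log(T/δ)) moments gives level error at most ε outside a fraction δ of the schedules. The model does not depend on prices and allows ramping, inflows and time-varying data (Propositions 1 and 2).

ii) *A matching lower bound.* For ε ≤ 1/5, fixed δ ≤ 1/2 and large T ≥ ε⁻⁵, no choice of balanced functions improves this order in the worst case. The functions may depend on the unit and on the switch (Proposition 5).

iii) *The error of the model in [1].* With spillage allowed and δ ≤ 1/2 fixed, its worst-case level error is Θ(T^{1/3}) reservoir capacities (Propositions 3 and 4). In particular, it is not the convex hull.

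Both lower bounds use units with time-invariant data and no inflow, whose minimum pumping time grows with T.

Several ingredients come from earlier work. Balancing test functions is the principle of approximate linear programming [11] and occupation-measure relaxations [12]. Smoothing combined with perturbed constraints or matched moments is used in [13], [14]. The exponent 1/3 comes from the mass-movement problem of Paterson et al. on maximum overhang [15]. We prove a version that permits transport between moves, using an obstacle problem similar to that of the divisible sandpile [16].

Section II defines the models. Sections III and IV prove the upper and lower bounds. Section V gives a five-period example, and Section VI concludes.

## II. MIP Model and Coupled Run Models

### A. MIP Model of the PSU-1UC

Let $x_t=1$ indicate turbining and $x_t=0$ pumping, which includes standing idle. Let $u_t$ be the binary start-up indicator and $P_t,Q_t\ge0$ the two powers. These variables are zero for $t\le0$. The *unit constraints* of the mixed-integer program (MIP) are

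$$x_t-x_{t-1}\le u_t,\qquad \sum_{i=t-T^p+1}^{t}u_i\le x_t,\qquad \sum_{i=t-T^q+1}^{t}u_i\le 1-x_{t-T^q},\tag{1a}$$

$$P^{\min}x_t\le P_t\le P^{\max}x_t,\qquad 0\le Q_t\le Q^{\max}(1-x_t),\tag{1b}$$

$$|P_t-P_{t-1}|\le V^p,\qquad |Q_t-Q_{t-1}|\le V^q.\tag{1c}$$

Here $T^p,T^q$ are the minimum run times, and other ramp limits may apply when the mode changes. The total volume of the two reservoirs is known, so one level suffices. Scaling its range to $[0,1]$ gives

$$U_t=U_{t-1}-\eta^pP_t+\eta^qQ_t+I_t,\tag{1d}$$

$$0\le U_t\le1.\tag{1e}$$

The level $U_0$ and the inflows $I_t$ are given. In [1], $I_t=0$. In Section III, the power limits, ramp limits and conversion coefficients may depend on $t$. A *schedule* is a vector $z=(x,u,P,Q)$ satisfying (1a)–(1c). We assume that (1) is feasible.

### B. Coupled Run Models

A *run* is a maximal interval in one mode. A *switch* is a time together with a direction of mode change. The admissible runs are the arcs of an acyclic graph whose inner nodes are the fewer than $2T$ switches.

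An *operation* $e$ consists of a run, admissible powers on it, and a nominal starting level $a_e$ from which (1d) stays in $[0,1]$ throughout the run. If the run starts in period 1, then $a_e=U_0$. Write $b_e$ for the nominal final level and $z_e$ for the contribution to $z$.

Choose for each switch $v$ a family $F_v$ of at most $K$ real functions on $[0,1]$. The *coupled run model* $\mathcal M(F)$ is the set of points $\sum_ef_ez_e$, where $f\ge0$ has finite support, has total weight one out of the source, and satisfies

$$\sum_{e\text{ into }v}f_e\,\varphi(b_e)=\sum_{e\text{ out of }v}f_e\,\varphi(a_e)\qquad\text{for all }v\text{ and }\varphi\in\{1\}\cup F_v.\tag{2}$$

This set is convex and contains all feasible schedules. Indicators of cells give grid relaxations.

We write $\mathcal M_K$ for the choice $F_v=\{U,U^2,\dots,U^K\}$. When $K=1$, the operations on each run can be replaced by their weighted mean. Thus $\mathcal M_1$ is the LP of [1] with the initial level fixed. In the authors' manuscript this LP is model (13), and the level equations in (2) are (13v)–(13y).

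A *chain* is a sequence of operations $e_1,e_2,\dots$ along a source–sink path. It defines a schedule, since ramping across a switch only bounds the first or last power of a run. During $e_j$, the true level exceeds the nominal level by

$$\sum_{i<j}(b_{e_i}-a_{e_{i+1}}).\tag{3}$$

### C. Accuracy

A schedule is *$r$-feasible* if its level stays in $[-r,1+r]$. It is *$r$-feasible with spillage* if its level stays at least $-r$ when all water above $1+r$ is discarded. The second condition is weaker.

A model is *$(r,\delta)$-accurate* if each of its points is the mean of a random schedule that is $r$-feasible with probability at least $1-\delta$. Accuracy with spillage is defined in the same way.

For a linear objective, let $\mathrm{OPT}_r$ be its maximum over $r$-feasible schedules. Accuracy of $\mathcal M$ implies

$$\mathrm{OPT}_0\le \mathrm{OPT}(\mathcal M)\le(1-\delta)\,\mathrm{OPT}_r+\delta\,\mathrm{OPT}_\infty.\tag{4}$$

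Conversely, (4) for all linear objectives implies accuracy, by separation of compact convex sets.

## III. Approximate Convex Hull of the PSU-1UC Model

### A. Balancing Moments

Fix $\varepsilon,\delta\in(0,1)$ and put

$$k=\lceil\log_2(T/\delta)\rceil,\qquad K=\lceil 8(k+1)/\varepsilon\rceil.\tag{5}$$

We use Jackson's theorem [17, Ch. 4]: if $G$ is $C^k$ on an interval of length 2 and $K\ge k$, some polynomial of degree at most $K$ approximates $G$ uniformly within

$$\frac{(\pi/2)^k\,\|G^{(k)}\|_\infty}{(K+1)K\cdots(K-k+2)}.$$

**Lemma 1:** Let $f$ be a unit flow in a finite acyclic multigraph whose paths have at most $T$ arcs. Suppose that labels $a_e,b_e\in[-\frac12,\frac32]$ satisfy (2) for all polynomials of degree at most $K$. Then there is a random path that uses each arc $e$ with probability $f_e$ and, with probability at least $1-\delta$, has all sums (3) in $[-\varepsilon,\varepsilon]$.

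*Proof:* Let $\rho$ be the density of a sum of $k+1$ independent centered uniform variables, each of width $\varepsilon/(k+1)$. It is supported on $[-\varepsilon/2,\varepsilon/2]$. Differentiating $k$ of the convolution factors gives

$$\|\rho^{(k)}\|_1\le\big(2(k+1)/\varepsilon\big)^k.$$

Fix an inner node $v$ with throughput $f_v>0$. Draw an incoming arc $e$ and an outgoing arc $e'$ in proportion to $f$. Draw $\xi,\xi'\sim\rho$ independently of the arcs, and set $y=b_e+\xi$ and $y'=a_{e'}+\xi'$.

For measurable $\psi$ with $|\psi|\le1$, the function $G(s)=\mathbb E\psi(s+\xi)$ is $C^k$ with $\|G^{(k)}\|_\infty\le\|\rho^{(k)}\|_1$. Since $K-k+2\ge7(k+1)/\varepsilon$, Jackson's theorem approximates $G$ on $[-\frac12,\frac32]$ within $(\pi/7)^k\le2^{-k}$. By (2),

$$|\mathbb E\psi(y)-\mathbb E\psi(y')|\le2\cdot2^{-k}.$$

The total variation distance between $y$ and $y'$ is therefore at most $2^{-k}$. Hence $(e,\xi)$ and $(e',\xi')$ can be coupled so that $y=y'$ except with probability $2^{-k}$.

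Start at the source with an arc drawn according to $f$ and independent noise $\xi_1\sim\rho$. At each inner node, draw the next pair from that node's coupling, conditionally on the incoming pair. By induction in topological order, each arc $e$ is used with probability $f_e$ and, given that it is used, carries noise with density $\rho$.

The probability that some coupling fails is at most $2^{-k}\sum_vf_v\le2^{-k}T\le\delta$. Otherwise $b_{e_i}-a_{e_{i+1}}=\xi_{i+1}-\xi_i$ for all $i$, and (3) equals $\xi_j-\xi_1\in[-\varepsilon,\varepsilon]$. (Q.E.D.)

**Proposition 1:** With $K$ as in (5), $\mathcal M_K$ is $(\varepsilon,\delta)$-accurate for every unit, without spillage.

*Proof:* Apply Lemma 1 with the operations of positive weight as arcs. The resulting chain has mean $\sum f_ez_e$. Its nominal levels lie in $[0,1]$, and its true levels differ from them by (3). (Q.E.D.)

### B. LP Formulations

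**Proposition 2:** With $K$ as in (5), the following price-independent LPs exist. Each contains all feasible schedules in its projection and is $(2\varepsilon,\delta)$-accurate.

i) For model (1), an LP of size polynomial in $T$, $1/\varepsilon$ and $\log(1/\delta)$, with $K+1$ coupling equations per switch.

ii) For a unit restricted to a fixed number of operating points, with fixed $T^p,T^q$, an LP with $O(T\varepsilon^{-2}\log(T/\delta))$ nonnegative variables and $O(TK)$ equations.

*Proof:* i) Cover $[0,1]$ by $\lceil T/\varepsilon\rceil$ equal closed cells. For each run and pair of cells, take a scaled copy of the polytope of operations that start and end in those cells. Impose (2) on the scaling weights for $1,U,\dots,U^K$, with the cell midpoints as labels.

Every feasible schedule satisfies these constraints. Conversely, each copy of positive weight specifies one operation, and Lemma 1 applies. Replacing the midpoints by the nominal levels changes (3) by at most $\varepsilon$.

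ii) Let a node record the time, the last operating point and mode, and the age of the current run, capped at $\max(T^p,T^q)$. Schedules are then the paths of a graph with $O(T)$ arcs, each covering one period. Let $d_e$ be the level change on arc $e$. Its admissible starting levels form the set $\{a\in[0,1]:a+d_e\in[0,1]\}$, intersected with $\{U_0\}$ in period 1.

Put $h=\varepsilon/(K+1)$. Introduce a variable $f_{e,i}\ge0$ for every integer $i$ such that $ih$ is within $\varepsilon/2$ of this set. Give it the labels $ih$ and $ih+d_e$. Impose unit flow and (2) for $1,U,\dots,U^K$. There are $O(K/\varepsilon)$ variables per arc.

*Accuracy:* All labels are within $\varepsilon/2$ of $[0,1]$, and the first is within $\varepsilon/2$ of $U_0$. Lemma 1 bounds the remaining error by $\varepsilon$.

*Containment:* Let $B$ be the density of a sum of $K+1$ independent centered uniform variables of width $h$. For every real $a$ and polynomial $\varphi$ of degree at most $K$, the B-spline identity [18] states that

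$$\sum_i hB(ih-a)\,\varphi(ih)=\int B(s)\,\varphi(a+s)\,ds.\tag{6}$$

It follows from Poisson summation, since the Fourier transform of $B$ vanishes to order $K+1$ at the nonzero multiples of $2\pi/h$.

For a feasible path with true starting levels $a_e$, set $f_{e,i}=hB(ih-a_e)$ on its arcs. At a node with true level $U$, both sides of (2) equal $\int B(s)\varphi(U+s)\,ds$ by (6). (Q.E.D.)

In case ii), classical grid rounding uses on the order of $T^2/\varepsilon$ variables.

### C. Rounding the Mean-Balance Model

For $K=1$, the proof of Lemma 1 with $k=2$ and linear interpolation of $G$ gives error $O(\sqrt{T/\delta})$. With spillage, a nonlinear potential lowers the exponent.

For a finitely supported probability measure $\mu$ on $\mathbb R$, let $w_\mu(s)=\int(y-s)_+\,d\mu(y)$. This function is convex, with slopes in $[-1,0]$. A *balanced move* replaces some mass inside an interval of length one by mass inside the same interval, with the same total and mean. For an integer $D\ge1$, define

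$$E(g)=\sum_{j=0}^{2D-1}g_j-Dg_0+\frac D2\sum_{j=1}^{2D-1}(g_j-g_{j-1})^2,$$

$$H(w)=\frac1D\inf\{E(g):\ g_j\ge w(j),\ 0\le j<2D\}.$$

**Lemma 2:** $H$ is finite, and

$$\min_{0\le j<2D}(\tilde w-w)(j)\le H(\tilde w)-H(w)\le\max_{0\le j<2D}(\tilde w-w)(j).\tag{7}$$

A balanced move changes $H(w_\mu)$ by at most $1/(4D^2)$ in absolute value.

*Proof:* $E(g)$ equals $Dg_0$ plus a quadratic in the differences that is bounded below, so $H$ is finite. Also, $H$ is monotone and $H(w+c)=H(w)+c$ for constants $c$. This gives (7).

A balanced move changes $w=w_\mu$ into $\tilde w$ only on an open interval of length one, and so at no more than one integer $j$. We may assume $0\le j<2D$.

Let $g$ be feasible for $w$. Extend it by $g_{-1}=g_0+1$ and $g_{2D}=g_{2D-1}$. The slope bounds give $g\ge w$ at these two points as well. By convexity,

$$\tilde w(j)\le\tfrac12\big(w(j-1)+w(j+1)\big)\le\tfrac12(g_{j-1}+g_{j+1})=:g_j+s.$$

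If $s\le0$, then $g$ is feasible for $\tilde w$. Otherwise, raising $g_j$ by $s$ makes it feasible. We have $\partial E/\partial g_j=1-2Ds$, including at both endpoints, and $\partial^2E/\partial g_j^2\le2D$. So $E$ increases by at most $s-Ds^2\le1/(4D)$. The reverse move is also balanced, which gives the bound in the other direction. (Q.E.D.)

**Proposition 3:** For every unit and $\delta\in(0,1)$, $\mathcal M_1$ is $(r,\delta)$-accurate with spillage for $r=4\lceil T^{1/3}\rceil/\delta+4$.

*Proof:* Put $D=\lceil T^{1/3}\rceil$ and $R=4D/\delta$. Fix a solution $f$ and regard its operations as arcs.

*1) Reduction to a cut inequality.* Along a path, let a buffer start at $R+1$ and follow the update $y\mapsto\min(R+1,\,y+b_e-a_e)$. Call the path *good* if the buffer never falls below $-1$.

On a good chain, any sequence of consecutive operations loses at most $R+2$ in level. Any interval of periods therefore loses at most $R+4$, so the chain is $r$-feasible with spillage.

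It suffices to pack good chains of total weight $1-\delta$ under $f$, since the remaining flow can be decomposed arbitrarily. By LP duality, we must show $\sum f_ec_e\ge1-\delta$ whenever $c\ge0$ gives every good chain length at least one.

For $\theta\ge0$, let $y_v(\theta)$ be the largest buffer at $v$ over good source–$v$ paths of length at most $\theta$. Set $y_v(\theta)=-1$ if there is no such path. For $e=(v,v')$, put

$$p_e(\theta)=y_v(\theta)-a_e,\qquad q_e(\theta)=y_{v'}(\theta)-b_e.$$

Let $[s]=\min(R,\max(0,s))$. If $p_e(\theta)>0$, appending $e$ to the best path gives $q_e(\theta+c_e)\ge\min(R,p_e(\theta))$. Hence $[q_e(\theta+c_e)]\ge[p_e(\theta)]$ in all cases. Since $[q_e]$ is nondecreasing with values in $[0,R]$,

$$\int_0^1\big([p_e(\theta)]-[q_e(\theta)]\big)_+d\theta\le\int_0^1\big([q_e(\theta+c_e)]-[q_e(\theta)]\big)d\theta\le Rc_e.$$

It is thus enough to prove, for each $\theta\in[0,1)$, that

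$$\sum_ef_e\big([p_e]-[q_e]\big)_+\ge R-3D.\tag{8}$$

*2) Proof of (8).* Place mass $f_e$ at $p_e$ for each arc leaving the source. Visit the other nodes in topological order. At node $v$, first transport the mass of each incoming arc from $p_e$ to $q_e$. Then, unless $v$ is the sink, replace these masses by masses $f_e$ at $p_e$ for the outgoing arcs. By (2), this replacement is a balanced move in $[y_v-1,y_v]$.

For the current measure $\mu$, track

$$J(\mu)=H(w_\mu)-H\big(w_\mu(\cdot+R-2D)\big).$$

Initially all mass lies in $[R,\infty)$, so $J=R-2D$. At the sink $y_v=-1$, so all mass ends below zero and $J=0$. By Lemma 2, the fewer than $2T$ balanced moves lower $J$ by at most $T/D^2\le D$ in total.

A transport adds $\Delta(s)=f_e\big((q_e-s)_+-(p_e-s)_+\big)$ to $w_\mu$. By (7), there are two cases.

- If $q_e\ge p_e$, then $\Delta$ is nonincreasing. The change in $J$ is at least $\Delta(2D)-\Delta(R-2D)\ge0$, because $R\ge4D$.
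- If $q_e<p_e$, then $\Delta$ is nondecreasing. The change in $J$ is at least $\Delta(0)-\Delta(R)=-f_e([p_e]-[q_e])$.

Summing all changes gives (8). (Q.E.D.)

Without inflow, spillage can be replaced by scaling down the pumping runs in which it occurs. So Proposition 3 also gives (4) for the original model without spillage whenever pumping has nonnegative cost.

## IV. Lower Bounds for Coupled Run Models

### A. Plans with Tight Minimum Pumping Times

In this section, levels are measured in water units rather than fractions of capacity. We take $P^{\min}=0$, $P^{\max}=Q^{\max}=\eta^p=\eta^q=1$, $T^p=1$ and $T^q=L$. There is no inflow, and the ramp limits do not bind.

A *plan* is a random chain organized in rounds as follows.

- Round $j$ has a reference time $t_j$ and a reference length $h_j\ge1$, with $t_{j+1}=t_j+h_j+L$.
- The chain has one turbining run per round. It lies in the window $[t_j-W,t_j+W]\subseteq[1,T]$, where $L>2W$.
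- Consecutive turbining runs are separated by exactly $L$ periods.

If the run of round $j$ starts at $t_j+s$, we call $s$ its *site*. A run of length $h_j+\sigma$ thus leads from site $s$ to site $s+\sigma$. If the probabilities of the operations satisfy (2), the mean of the plan belongs to $\mathcal M(F)$.

**Lemma 3:** Let a random schedule have the same mean as a plan. Almost surely, it satisfies each equation $x_t=0$, $Q_t=0$ or $P_t=x_t$ that the plan always satisfies. It also has one turbining run per window, with separations of exactly $L$ periods. In each round, its site has the same distribution as in the plan.

*Proof:* A nonnegative affine function with mean zero vanishes almost surely. This proves the first claim. In particular, turbining occurs only in windows, and $L>2W$ allows at most one run in each.

By (1a), the affine function

$$1-x_t-\sum_{i=t-L+1}^{t}(x_{i-1}-x_i+u_i)$$

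is the indicator that periods $t-L,\dots,t$ are all pumping periods. It vanishes on the plan from the end of the first window to the end of the last, and hence on the schedule too. So the schedule has a run in the first window and restarts after exactly $L$ periods. Each restart lies in the next window, since $h_j\ge1$. Finally, site $s$ in round $j$ has probability $\mathbb Eu_{t_j+s}$. (Q.E.D.)

### B. The Mean-Balance Model

**Proposition 4:** There is $c>0$ such that, for all large $T$, $\mathcal M_1$ is not $(cT^{1/3},1/2)$-accurate, even with spillage, for a unit as above with $L=O(T^{1/3})$.

*Proof:* Take capacity 3, $U_0=2$, $h_j=2$, $W=3m+3$ and $L=2W+3$, for an integer $m$. Let the site follow a simple random walk from 0, stopped at $m$ or $-3m$.

Before stopping, the run length $\ell$ is 1 or 3 with equal probability. Afterwards $\ell=2$. Each turbining run operates at full output from nominal level $\ell$ down to 0. The next pumping run raises the nominal level to 2 in two fixed periods between the windows.

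At every switch into turbining, the incoming level is 2 and the mean outgoing level is 2. At every other switch both levels are 0. The mean of the plan is therefore in $\mathcal M_1$.

The walk stops at $m$ with probability $3/4$, and its expected stopping time is $3m^2$. After $N=15m^2$ steps, it is at $m$ with probability at least $3/4-1/5>1/2$. We use $N+1$ rounds, which take $O(m^3)$ periods.

By Lemma 3, any random schedule with this mean has final site $m$ with probability above $1/2$. In that event it has turbined $2N+m$ units and pumped at most $2N$ before the last round. Its level is then at most $2-m$. Choosing $m=\Theta(T^{1/3})$ completes the proof. (Q.E.D.)

### C. Arbitrary Balance Equations

For general $F_v$, we combine many small level discrepancies that (2) cannot detect. The next lemma bounds the weights required.

**Lemma 4:** Let $\gamma_0,\dots,\gamma_{n-1}$ be real with $\max|\gamma_j|=1$. There are reals $\beta_s$, $-n<s\le2n$, with $|\beta_s|\le A:=(2n+1)2^{7n}$ and

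$$\sum_j\gamma_j\beta_{p-j}=1\qquad(p=0,\dots,2n).$$

*Proof:* Write $\Gamma(\zeta)=\sum\gamma_j\zeta^j=c\prod(\zeta-\zeta_i)$. Comparing coefficients gives $|c|\prod(1+|\zeta_i|)\ge1$.

Suppose that $d$ roots have modulus below 3. By Chebyshev's theorem, a monic real polynomial of degree $d$ reaches modulus $4^{-d}$ on every interval of length one. So some $\varrho\in[1,2]$ satisfies $\prod\big|\varrho-|\zeta_i|\big|\ge4^{-d}$ over these roots. Each of them has $1+|\zeta_i|\le4$. Every other root satisfies $|\zeta_i|-\varrho\ge(1+|\zeta_i|)/4$. Hence $|\Gamma|\ge16^{-n}$ on the circle $|\zeta|=\varrho$.

The Laurent expansion $1/\Gamma=\sum\lambda_j\zeta^j$ on this circle has real coefficients, with $|\lambda_j|\le16^n2^{|j|}$ by Cauchy's estimate. Take $\beta_s=\sum_{i=0}^{2n}\lambda_{s-i}$. (Q.E.D.)

**Proposition 5:** There are constants $c>0$ and $T_0$ with the following property. For $\varepsilon\le1/5$ and $T\ge\max(T_0,\varepsilon^{-5})$, there is a unit as above, with $L=O(\varepsilon^{-1}\log T)$, for which no coupled run model with $K\le c\,\varepsilon^{-1}\log T$ is $(\varepsilon,1/2)$-accurate, even with spillage.

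*Proof:* Put

$$n=\Big\lfloor\frac{\log_2T}{80}\Big\rfloor,\quad M=\Big\lfloor\frac1{5\varepsilon}\Big\rfloor,\quad C=5nM,\quad W=12C,\quad L=30C,$$

$$\kappa=\frac1{160C},\qquad S=\big\lceil4n(3nA/\kappa)^2\big\rceil,\qquad\Lambda=44C+(16C+2)L.$$

Measure water in *lots* of four units. The reservoir holds $C$ lots and starts full. Note that $\varepsilon C\le n$ and $nM=\Omega(\varepsilon^{-1}\log T)$.

Assume $K<nM$. We construct a plan with $S$ steps that fits in

$$(S+2)\Lambda=O(2^{15n}\varepsilon^{-4})=o(T)$$

periods. In step $i$, the nominal levels disagree only at the switch into turbining at time $i\Lambda$.

*1) Discrepancies that (2) cannot detect.* Consider sequences $\gamma:\mathbb Z\to\mathbb R$ supported on the $M$ blocks $\{5nl+1,\dots,5nl+n\}$, $0\le l<M$. The difference $\omega(y)=\gamma(y)-\gamma(y-1)$ is supported in $[1,C-1]$ and sums to zero.

Since $nM>K$, there is a nonzero $\gamma^i$ whose difference satisfies $\sum_y\omega^i(y)\varphi(y/C)=0$ for all functions $\varphi$ of the switch at $i\Lambda$. Scale it so that $\max|\gamma^i|=1$, attained in the block starting at $y_i$. Apply Lemma 4 to that block.

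Independently for each $i$, draw $s$ uniformly from the $3n$ integers in $(-n,2n]$, and set

$$c_i=s-y_i,\qquad\alpha_i=-\frac45\cdot\frac{3n\beta_s}{S}.$$

Then $|c_i|\le C$ and $|\alpha_i|\le3nA/S\le\kappa$. For $0\le p\le2n$, the point $p-c_i$ lies in no other block. Therefore $\mathbb E[\alpha_i\gamma^i(p-c_i)]=-4/(5S)$.

By Kolmogorov's maximal inequality and a union bound, the condition

$$\Big|\sum_{i\le j}\alpha_i\gamma^i(p-c_i)+\frac{4j}{5S}\Big|\le\kappa\qquad(0\le j\le S,\ 0\le p\le2n)\tag{9}$$

fails with probability at most $(2n+1)(3nA)^2/(S\kappa^2)<1$. Fix choices that satisfy (9).

*2) The plan.* Call site $4p$ *position* $p$, for integers $p\in[-C,2C]$. Positions $p\le0$ form the left zone, and positions $p>2n$ form the right zone. Initially give each position probability $4\kappa$. Add the remaining probability, which is at least $9/10$, to position 0.

Each step starts at nominal level $C$ and has three parts.

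a) *Two full-output rounds*, with reference lengths $4(C-1)$ and 4. The first turbines from $C$ down to a level $b$. The second turbines from a nominal level $a$ down to 0. No water is pumped between them. The position changes from $p$ to $p-b+a$.

For each $y$, a probability mass $(-\alpha_i\omega^i(y))_+$ at position $c_i+y$ chooses $b=y$. All this mass reaches site $4(c_i+1)$ in the second round. It leaves with mass $(\alpha_i\omega^i(y))_+$ choosing $a=y$. All other mass uses $a=b=1$.

This satisfies (2), provided that site $4(c_i+1)$ falls at time $i\Lambda$. The total probability of the positions up to $p$ changes by $\alpha_i\gamma^i(p-c_i)$.

b) *Refilling.* The plan pumps $C$ lots in $4C$ fixed periods between the windows.

c) *Zero-output rounds.* There are $16C$ of these, each with reference length 2 or 3. Mass at positions $1,\dots,2n$ stays in place. Mass in either zone walks within that zone, by at most one site per round. It restores probability $4\kappa$ at every position of the zone except 0 and $2n+1$, which take the remainders.

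By (9), every position has probability at least $2\kappa$ at the start of every step. Part a) draws at most $2|\alpha_i|\le2\kappa$ from any position, so the plan is well defined. All runs fit in their windows.

For the timing, choose $t_1$ so that the designated switch of step 1 falls at time $\Lambda$. In step $i<S$, give reference length 3 to exactly $8C-4(c_{i+1}-c_i)\in[0,16C]$ of the zero-output rounds. Successive designated switches are then exactly $\Lambda$ apart.

The mean of the plan thus lies in $\mathcal M(F)$. By (9), the position after the last part a) exceeds $2n$ with probability at least $4/5$.

*3) Infeasibility.* Take any random schedule with this mean. By Lemma 3, with probability at least $9/10+4/5-1>1/2$, it starts in the left zone and is in the right zone after the last part a). We show that such a schedule is not $\varepsilon$-feasible with spillage.

If it were, its level $U$ would stay in $[-n,C+n]$. We claim that at the start of every step, with $p$ its position,

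$$U\le C+n-p.\tag{10}$$

This holds initially. Suppose it holds at the start of a step, and let $p'$ be the position after part a). By Lemma 3, the schedule turbines $C+p'-p$ lots in that part and pumps nothing. Its level is then at most $n-p'$, which forces $p'\le2n$.

After refilling, the level is at most $C+n-p''$, where $p''=\max(p',0)$. In each zero-output round $j$, the plan never turbines in period $t_j+4p''+h_j$, so neither does the schedule. Its site therefore remains at most $4p''$, and it pumps no further water in this step. This proves (10) for the next step.

Consequently $p'\le2n$ in every step, including the last, a contradiction. (Q.E.D.)

**Discussions:**

i) *Self-scheduling and pricing.* Inequality (4) holds at every price vector for one fixed model. It therefore brackets the term of the PSU in the Lagrangian dual that defines convex hull prices.

ii) *Decomposition.* Dualizing (2) separates the runs. For $\mathcal M_K$, the multipliers at a switch are the coefficients of a polynomial water-value curve. For fixed ε and δ, logarithmic degree suffices even when the true value function is discontinuous.

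iii) *Scope.* The guarantees allow a reservoir margin and an exceptional fraction δ. The lower bounds concern general linear objectives, including time-dependent start-up and no-load costs. They do not exclude formulations with another structure. Without spillage, we only place the exponent for $\mathcal M_1$ between 1/3 and 1/2.

## V. Case Study

The failure of $\mathcal M_1$ already appears in five periods with energy prices alone. Take capacity 2, $U_0=2$, $P^{\min}=P^{\max}=1$, $Q^{\max}=1/2$ and $T^p=T^q=1$. Conversion coefficients are one, ramp limits do not bind, and the prices are $(1,1,0,1,0)$.

Turbining in three of the first four periods needs 3 units of water, while at most 2.5 are available. The true optimum is therefore 2, and a lower initial level cannot improve it.

**TABLE I. A solution of $\mathcal M_1$ with revenue 2.5**

| Weight | Operation | Periods | Nominal levels |
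|---|---|---|---|
| 1/2 | turbine | 1–2 | 2 → 0 |
| 1/2 | idle | 1 | 2 → 2 |
| 1/2 | turbine | 2 | 2 → 1 |
| 1 | pump | 3 | 1/2 → 1 |
| 1 | turbine | 4 | 1 → 0 |
| 1 | idle | 5 | 0 → 0 |

In Table I, the levels 0 and 1 are averaged to 1/2 after period 2, and the revenue exceeds the true optimum by 25%. The second moments at that switch are 1/2 and 1/4, so these weights violate the equations of $\mathcal M_2$.

## VI. Conclusion

Balancing the mean reservoir level does not give the convex hull of the PSU-1UC. With spillage and a fixed exceptional fraction δ ≤ 1/2, its worst-case error is Θ(T^{1/3}) reservoir capacities. Balancing O(ε⁻¹ log(T/δ)) moments reduces the error to ε without spillage. For fixed δ ≤ 1/2, ε ≤ 1/5 and large T ≥ ε⁻⁵, this order is optimal among all coupled run models. The constants have not been optimized, and the numerical performance of the moment models remains to be tested.
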